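\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sub}{\mathtt{sub}\textrm{-}\mathtt{UL}}

\title{Optimal deterministic mixed-type exponents for affinely constrained
optimization on arbitrary compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

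\begin{abstract}
We study the oracle complexity of affinely constrained convex problems with
H\"older gradients on a known compact convex set, with Euclidean constants and
without strong convexity. For every family of such sets of bounded diameter, one
number $\gamma\ge1/2$, defined through sequential fat-shattering, determines the
best polynomial rates of deterministic first-order methods. Up to an arbitrarily
small change of exponent, they are $k^{-\gamma-1/2}$ for the feasibility violation
and $k^{-\gamma(1+\nu)-\nu}$ for the objective residual, where $\nu$ is the
H\"older exponent. The classical mixed-type rate is the case $\gamma=1/2$. A single
level method attains both rates without knowing the smoothness, the matrix norm or
a multiplier bound. Only oracle calls are counted, and its internal steps need not
be efficient. The restriction to deterministic methods is necessary: on the flow
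polytope of a binary tree, at a suitable accuracy, randomization reduces the number
of matrix-vector products by a polynomial factor.
\end{abstract}

\tableofcontents

\section{Introduction}
We are concerned with the convex program
\begin{equation}\label{eq:prob}
f^*=\min_{x\in Q}\,\{f(x):=h(x)+g(x):\ Ax=b\}.
\end{equation}
The compact convex set $Q\subset\R^n$, the convex function $g$ and the vector
$b\in\R^m$ are known. The convex function $h$ is accessed through values and
gradients, and the matrix $A$ through products with vectors. The gradient of $h$ is
H\"older continuous with exponent $\nu\in[0,1]$ and constant $M_\nu(h)$.

For $\nu=1$, smoothing \cite{Nes05} and accelerated primal-dual methods
\cite{CLO14} give errors of order $\nm A/k+M_1(h)/k^2$ after $k$ steps. Universal
methods, which do not need $\nu$ or $M_\nu(h)$, were developed in
\cite{Lan15,Nes15,YTC15}. Luo \cite{Luo22} joined these two lines of work. Up to a
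logarithm, his universal primal-dual method has the \emph{mixed-type} rate
\begin{equation}\label{eq:old}
\frac{\nm A}{k}+\frac{M_\nu(h)}{k^{(1+3\nu)/2}}.
\end{equation}
It allows any closed convex $Q$ and a Bregman divergence adapted to it, while
$\nm A$ and $M_\nu(h)$ are Euclidean. His experiments show that the geometry
matters, but in \eqref{eq:old} it affects only the constants.

The lower bounds that match \eqref{eq:old} are proved on Euclidean balls or the
whole space \cite{GN15,Nem92,OX21}, and recent work shows that they fail on some
smaller sets. Karmarkar, O'Carroll and Sidford \cite{KOS26} solve matrix games
involving a simplex with $\widetilde{\mathcal O}(\epsilon^{-2/3})$ products, which
matches the deterministic lower bound of \cite{KS25}. For minimization on $\ell_p$
balls without affine constraints, the question of \cite{Guz15} was settled up to
logarithms in \cite{BGMM26,MBGM26}, and for the $\ell_1$ ball also in \cite{Log26}.
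The closest work to ours is \cite{BGMM26}. It bounds an online game behind
Lipschitz minimization on symmetric sets by the sequential fat-shattering
dimension. The matching oracle lower bounds in these papers are specific to
$\ell_p$ balls and simplices.

We ask what replaces \eqref{eq:old} for an arbitrary feasible set. Our answer uses
the \emph{tree widths} $\delta_j(Q)$, which are the inverse function of the
sequential fat-shattering dimension of $Q$.
\begin{itemize}
\item If $\delta_j(Q)\lesssim j^{-\gamma}$, then a universal level method attains
\begin{equation}\label{eq:new}
\frac{\nm A}{k^{\gamma+1/2}}+\frac{M_\nu(h)}{k^{\gamma(1+\nu)+\nu}},
\end{equation}
up to powers of $\ln k$ and a superpolynomially small remainder. This holds for
every $\gamma$, without symmetry of $Q$ and without dependence on $n$.
\item Tree widths give deterministic lower bounds for both terms on \emph{every}
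$Q$. Hence both optimal exponents are determined for every family of sets of
bounded diameter (Theorem~\ref{thm:main}). In particular, for deterministic methods
linear least squares always has the same exponent as general smooth convex
minimization.
\item For randomized methods this equivalence fails. On one flow polytope,
randomization gives a polynomial saving for the constraint and none for a general
smooth objective (Theorem~\ref{thm:rand}).
\end{itemize}
For example, on bounded monotone vectors the optimal exponents are $2$ for the
feasibility violation and $4$ for a smooth objective, against $1$ and $2$ in
\eqref{eq:old}. The results count oracle calls only, and we do not treat strong
convexity. Remark~\ref{rem:limits} describes what is left open.

Section~\ref{sec:pre} introduces tree widths and center rules.
Section~\ref{sec:main} contains the algorithm and the main results. The two main
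ingredients are proved in Sections~\ref{sec:rule} and~\ref{sec:lower}.
Section~\ref{sec:ex} computes $\gamma$ in examples, and Appendix~\ref{app:rand}
treats randomized methods.

\section{Preliminary}\label{sec:pre}
\subsection{Notations}
We write $\nm\cdot$ for the Euclidean and spectral norms, $P_E$ for the orthogonal
projector onto $E$, and $D>0$ for the Euclidean diameter of $Q$. The Gaussian width
of a compact set is $w(K)=\E\max_{x\in K}\dual{\xi,x}$, with $\xi$ standard normal.
The letters $c,C$ denote positive absolute constants that may change between
occurrences, and subscripts show any dependence.

One \emph{oracle call} at an arbitrary $(x,\lambda)\in\R^n\times\R^m$ returns
$h(x)$, $\nabla h(x)$, $Ax$ and $A^\top\lambda$. A method with budget $k$ makes at
most $k$ adaptive calls and returns a point $\widehat x$. Other computations are
free.

\subsection{Tree widths}
Let $|\cdot|$ be a norm on $\R^n$ with dual $|\cdot|_*$. It is the Euclidean norm
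unless we say otherwise. Attach to each sign string $s$ of length less than $q$ an
affine function $a_s$ with $|\nabla a_s|_*\le1$. A point $x$ \emph{realizes}
$\varepsilon\in\{\pm1\}^q$ with margin $\beta>0$ if
\[
\varepsilon_i\,a_{\varepsilon_1\cdots\varepsilon_{i-1}}(x)\ge\beta,
\qquad i=1,\dots,q.
\]
\begin{Def}
The family $(a_s)$ is a \emph{$\beta$-tree of depth $q$} in $K$ if each
$\varepsilon$ is realized with margin $\beta$ by some $x_\varepsilon\in K$, called
a leaf. Let $d(K,\beta)$ be the largest depth of such a tree, with
$d(\emptyset,\beta)=-1$. The tree widths of $Q$ are
\[
\delta_j(Q):=\sup\{\beta>0:\ d(Q,\beta)\ge j\},\qquad j\ge1.
\]
\end{Def}
The number $d(K,\beta)$ is the sequential fat-shattering dimension of
\cite{RST15}, a real-valued form of Littlestone's dimension \cite{Lit88}. The
widths are nonincreasing and $\delta_1(Q)=D/2$. We will often use the following
form of the perceptron bound.

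\begin{lem}\label{lem:count}
In the Euclidean norm, the points of a ball of radius $R$ realize at most
$\sum_{i\le R^2/\beta^2}\binom qi\le(q+1)^{R^2/\beta^2}$ strings with margin
$\beta$. In particular, $\delta_j(Q)\le D/\sqrt j$.
\end{lem}
\begin{proof}
Let $x$ realize $\varepsilon$, and let $z$ start at the center of the ball. At node
$s=\varepsilon_1\cdots\varepsilon_{i-1}$, guess $+1$ if $a_s(z)\ge0$ and $-1$
otherwise. After a wrong guess, project $z$ onto $\{\varepsilon_ia_s\ge\beta\}$.
This moves $z$ by at least $\beta$, so it lowers $\nm{z-x}^2$ by at least
$\beta^2$. Thus at most $R^2/\beta^2$ guesses are wrong, and their positions
determine $\varepsilon$.
\end{proof}

\subsection{Center rules}
The next notion takes the place of a prox-function.
\begin{Def}
A \emph{center rule} assigns a point $v(K)\in K$ to each nonempty compact convex
$K\subset Q$. It is an \emph{$(N,\varrho)$-rule} if every chain
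$K_0\supset K_1\supset\dots\supset K_t$ of such sets with
$\dist(v(K_{i-1}),K_i)>\varrho$ for $i=1,\dots,t$ has $t\le N$.
\end{Def}
For example, the projection of a fixed $x_0\in Q$ onto $K$ is an
$(N,D/\sqrt N)$-rule, since each step of a chain raises $\nm{v(K)-x_0}^2$ by more
than $\varrho^2$.

\subsection{H\"older continuity}
Let $M_\nu(h)\in[0,\infty]$ be the least $M$ such that
$\nm{\nabla h(x)-\nabla h(y)}\le M\nm{x-y}^\nu$ on $Q$. Integration along a segment
gives
\begin{equation}\label{eq:holder}
h(x)\le h(y)+\dual{\nabla h(y),x-y}+M_\nu(h)\nm{x-y}^{1+\nu},\qquad x,y\in Q.
\end{equation}

\section{Main Algorithm}\label{sec:main}
\begin{assum}\label{as}
The function $h$ is convex and differentiable on $\R^n$. The function $g$ is
convex, lower semicontinuous and bounded on $Q$. Problem \eqref{eq:prob} is
feasible.
\end{assum}
No Lagrange multiplier is assumed to exist. Algorithm~\ref{alg:main} bisects on the
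objective level, and Algorithm~\ref{alg:sub} tests one level. The test is an
accelerated level method \cite{Lan15,LNN95}. Its two kinds of steps are close to
the accepted and rejected steps of \cite{Log26}. We need only a bound on the number
of deep cuts, and no bound on the movement of the centers.

\begin{algorithm}[ht]
\caption{Universal Level (UL) Method}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Integers $N,J\ge1$, an $(N,\varrho)$-rule $v(\cdot)$ and $x_0\in Q$.
\STATE Set $\ell^-=\min_{u\in Q}\{h(x_0)+\dual{\nabla h(x_0),u-x_0}+g(u)\}$.
\STATE Set $\widehat x=\sub(+\infty)$ and $\ell^+=f(\widehat x)$.
\FOR{$j=1,\dots,J$}
\STATE Set $\ell=(\ell^-+\ell^+)/2$ and run $\sub(\ell)$.
\STATE If it returns a point $x$, set $(\widehat x,\ell^+)=(x,\ell)$. Otherwise set
$\ell^-=\ell$.
\ENDFOR
\STATE Return $\widehat x$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\sub(\ell)$}\label{alg:sub}
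\begin{algorithmic}[1]
\STATE Set $K=Q$, $x=x_0$ and $i=0$.
\WHILE{$i<N$}
\STATE Set $v=v(K)$, $\theta_i=2/(i+2)$, $y=(1-\theta_i)x+\theta_iv$ and
\[
H=\{u\in Q:\ h(y)+\dual{\nabla h(y),u-y}+g(u)\le\ell,\ \ \dual{Ay-b,Au-b}=0\}.
\]
\IF{some $u\in H$ satisfies $\nm{u-v}\le\varrho$}
\STATE Set $x=(1-\theta_i)x+\theta_iu$ and $i=i+1$. \COMMENT{serious step}
\ELSE
\STATE Set $K=K\cap H$. If $K=\emptyset$, return ``too low''. \COMMENT{null step}
\ENDIF
\ENDWHILE
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{A universal estimate}
Put $V=2D\max_Q\nm{\nabla h}+\sup_Qg-\inf_Qg$.
\begin{thm}\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg:main} makes at most $4N(J+1)+2$ calls
and returns $\widehat x\in Q$ such that, for every $\nu\in[0,1]$,
\begin{equation}\label{eq:upper}
\nm{A\widehat x-b}\le\frac{2\nm A\varrho}{\sqrt N},\qquad
f(\widehat x)-f^*\le\frac{4M_\nu(h)\varrho^{1+\nu}}{N^\nu}+2^{-J}V.
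\end{equation}
If a multiplier $\lambda^*$ exists, then also
$f(\widehat x)-f^*\ge-2\nm{\lambda^*}\nm A\varrho/\sqrt N$.
\end{thm}
\begin{proof}
At most $N$ null steps leave $K$ nonempty. So a test has at most $2N$ iterations,
and each needs two calls to form $H$. If $\ell\ge f^*$, every $H$ contains the
solutions of \eqref{eq:prob}. Thus ``too low'' implies $\ell<f^*$.

Let $x^+$ result from a serious step, so that $x^+-y=\theta_i(u-v)$. Apply
\eqref{eq:holder} at $x^+$ and split the linear model between $x$ and $u$.
Convexity and $u\in H$ give, for finite $\ell$,
\[
f(x^+)-\ell\le(1-\theta_i)(f(x)-\ell)+M_\nu(h)(\theta_i\varrho)^{1+\nu}.
\]
The linear model of $\nm{A\cdot-b}^2$ at $y$ equals $-\nm{Ay-b}^2\le0$ at $u$.
Hence, in the same way,
\[
\nm{Ax^+-b}^2\le(1-\theta_i)\nm{Ax-b}^2+\nm A^2(\theta_i\varrho)^2.
\]
The weights $\omega_i=i(i+1)/2$ satisfy $\omega_0=0$,
$\omega_{i+1}(1-\theta_i)=\omega_i$ and
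$\omega_{i+1}\theta_i^{1+\nu}\le2N^{1-\nu}$. Multiply by $\omega_{i+1}$ and sum
over $i<N$. Every returned point then satisfies the first bound in \eqref{eq:upper}
and $f(x)\le\ell+4M_\nu(h)\varrho^{1+\nu}N^{-\nu}$. Finally, $\ell^-\le f^*$
throughout, and $\ell^+-\ell^-$ starts in $[0,V]$ and is halved $J$ times. The last
claim follows from $f^*\le f(\widehat x)+\dual{\lambda^*,A\widehat x-b}$.
\end{proof}

The projection rule turns \eqref{eq:upper} into \eqref{eq:old}, up to the cost of
bisection. Better rules come from tree widths.

\begin{lem}\label{lem:rule}
Let $N\ge1$ be an integer and write $\delta_j=\delta_j(Q)$.
\begin{enumerate}
\item[(i)] In any norm, an $(N,\varrho)$-rule exists whenever
\begin{equation}\label{eq:head}
\frac{32}{\varrho}\int_{\varrho/8}^\infty d(Q,\beta)\,{\rm d}\beta
\le\frac N{\log_2(N+2)}.
\end{equation}
This holds for $\varrho=32\log_2(N+2)\,N^{-1}\sum_{j\le N}\delta_j$.
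\item[(ii)] In the Euclidean norm, a $(4N\ln(e+eD/\sigma),\,2\sigma)$-rule exists
whenever $\sigma\ge C\sum_{i\ge0}2^i\ln^2(2^{i+2}N)\,\delta_{2^iN}$.
\item[(iii)] In the Euclidean norm, if $t>0$ and $\delta_j\le Bj^{-t}$ for all $j$,
then for $N\ge2$ an $(N,\varrho)$-rule exists with
$\varrho\le C_tBN^{-t}(\ln N)^{t+2}$.
\end{enumerate}
\end{lem}
\begin{proof}
This is the subject of Section~\ref{sec:rule}.
\end{proof}

\subsection{Optimality}
\begin{thm}\label{thm:lower}
Suppose that $Q$ has a Euclidean $\beta$-tree of depth $q$ and that
\begin{equation}\label{eq:budget}
5(k+1)\log_2(16qD/\beta)\le q.
\end{equation}
For every deterministic method with budget $k$, the following hold.
\begin{enumerate}
\item[(i)] There is a feasible problem with $h=g=0$, $m=2k+1$ and $\nm A\le1$ on
which
\[
\nm{A\widehat x-b}\ge\frac{\beta}{8\sqrt{k+1}}.
\]
\item[(ii)] For each $\nu\in[0,1]$ there is a problem with $A=O$, $b=0$, $g=0$,
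$M_\nu(h)\le1$ and $\nm{\nabla h}\le D^\nu$ on which
\[
f(\widehat x)-f^*\ge\frac{\beta^{1+\nu}}{512\,(k+1)^\nu}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
This is the subject of Section~\ref{sec:lower}.
\end{proof}

Dimension-free rates concern families of sets. Let $\mathcal Q$ be any family of
compact convex sets with $0<D\le1$, in arbitrary dimensions, and define
\[
\gamma(\mathcal Q):=\sup\Big\{t>0:\ \sup_{Q\in\mathcal Q}\ \sup_{j\ge1}\
j^t\delta_j(Q)<\infty\Big\}.
\]
By Lemma~\ref{lem:count}, $\gamma(\mathcal Q)\in[1/2,\infty]$. Let
$\mathcal P_\nu(\mathcal Q)$ consist of the problems that satisfy
Assumption~\ref{as} with $Q\in\mathcal Q$, $\nm A\le1$ and $M_\nu(h)\le1$, and with
$\nm{\nabla h}\le1$ and $0\le g\le1$ on $Q$.

\begin{thm}\label{thm:main}
Consider the following guarantees for budget $k\to\infty$, uniform over
$\mathcal P_\nu(\mathcal Q)$:
\begin{equation}\label{eq:main}
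\nm{A\widehat x-b}=\mathcal O\big(k^{-t-1/2}\big),\qquad
f(\widehat x)-f^*\le\mathcal O\big(k^{-t(1+\nu)-\nu}\big).
\end{equation}
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main}, with inputs depending only on $Q$ and $k$,
satisfies both guarantees for all $0<t<\gamma(\mathcal Q)$ and all $\nu\in[0,1]$.
\item[(ii)] If $t>\gamma(\mathcal Q)$ and $\nu\in[0,1]$, no deterministic method
satisfies either guarantee.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For large $k$ take $J=\lceil\log_2^2k\rceil$ and
$N=\lfloor(k-2)/(4J+4)\rfloor$. Use an $(N,\varrho)$-rule whose $\varrho$ is within
$2^{-k}$ of the infimum. Choose $t'\in(t,\gamma(\mathcal Q))$ and insert
Lemma~\ref{lem:rule}(iii), with exponent $t'$, into \eqref{eq:upper}. Here $V\le3$,
and the logarithms are absorbed by $k^{t'-t}$.

(ii) Choose $t'\in(\gamma(\mathcal Q),t)$. For arbitrarily large $q$, some
$Q\in\mathcal Q$ has a $q^{-t'}$-tree of depth $q$. Condition \eqref{eq:budget}
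holds with $k=\lfloor c_{t'}q/\ln q\rfloor$, and then
$\beta=q^{-t'}\ge c'_{t'}(k\ln k)^{-t'}$. As $q\to\infty$, Theorem~\ref{thm:lower}
contradicts each guarantee.
\end{proof}

\begin{rem}\label{rem:limits}
If $\sup_{Q\in\mathcal Q}\delta_j(Q)$ is of exact order $j^{-\gamma}$, the same
proofs give upper and lower bounds that agree up to powers of $\ln k$ for all large
$k$. If the widths decay irregularly, our bounds at a particular $k$ may be further
apart, and we claim only the exponents. The rule in Lemma~\ref{lem:rule}(ii) is the
mean of an explicit log-concave density. For the rule in part (i) we prove
existence only.
\end{rem}

\subsection{Randomized methods}
Let $F_L$ be the polytope of unit flows from the root to the leaves of the complete
binary tree of depth $L$. Its coordinates are indexed by edges, and its vertices
are the indicator vectors of the root-to-leaf paths.

\begin{thm}\label{thm:rand}
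There is $c>0$ such that the following hold for $Q=F_L$ and all large $L$. In {\rm
(i)} and {\rm (ii)}, the task is to find $\widehat x\in Q$ with
$\nm{A\widehat x-b}\le1/(12\sqrt L)$, for any $m$, any $\nm A\le1$ and any
$b\in AQ$.
\begin{enumerate}
\item[(i)] Every deterministic method needs at least $cL/\ln L$ calls in the worst
case.
\item[(ii)] A randomized method with budget $L^{1-c}$ succeeds on each instance
with probability at least $3/4$.
\item[(iii)] A randomized method that achieves $h(\widehat x)-\min_Qh\le1/L$ with
probability at least $1/2$, for each convex $h$ with $M_1(h)\le1$, needs budget at
least $cL/\ln L$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:rand}.
\end{proof}
Since $D=\sqrt{2L}$, the classical accelerated method solves both tasks with
$\mathcal O(L)$ calls. So on $F_L$, at these accuracies, randomization improves the
first term of \eqref{eq:old} polynomially and the second by at most a logarithm. We
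do not determine the optimal randomized exponents.

\section{Proof of Lemma \ref{lem:rule}}\label{sec:rule}
\subsection{A potential for part (i)}
We define the potential as a supremum over martingales, in the manner of
Burkholder's method. Put $\rho=\varrho/2$. A \emph{cutting process} is a finite
rooted tree with a probability distribution on the children of each inner node.
Every node carries a compact convex subset of $Q$ and a point of that subset. The
set of a child lies in the set of its parent, and the point of a parent is the mean
of the points of its children. A child is \emph{deep} if its set is at distance
more than $\rho$ from the point of its parent.

Let $\Phi(K,x)$ be the supremum, over processes with root $(K,x)$, of the expected
number of deep nodes on a random descent. Put $\Phi(K)=\sup_{x\in K}\Phi(K,x)$. We
show in the next subsection that
\begin{equation}\label{eq:Phi}
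0\le\Phi(K)\le N/2.
\end{equation}
Fix $\alpha\in(0,1)$ such that $\alpha|x-y|\le\rho$ on $Q$. Choose $v=v(K)$ with
$\Phi(K,v)\ge\Phi(K)-\alpha/2$. Suppose that $K'\subset K$ and
$\dist(v,K')>2\rho$, and let $v'\in K'$. Take a root $(K,(1-\alpha)v+\alpha v')$
with children $(K,v)$ and $(K',v')$, of probabilities $1-\alpha$ and $\alpha$. The
second child is deep. Continuing with arbitrary processes and taking suprema, we
get
\[
\Phi(K)\ge(1-\alpha)\big(\Phi(K)-\alpha/2\big)+\alpha\big(1+\Phi(K')\big).
\]
Hence $\Phi(K')\le\Phi(K)-1/2$, and by \eqref{eq:Phi} we have an
$(N,\varrho)$-rule.

For the last claim of (i), note that
$\int_a^\infty d(Q,\beta)\,{\rm d}\beta=\sum_j(\delta_j-a)_+$. The stated $\varrho$
satisfies $\varrho/8\ge\delta_N$, so the integral in \eqref{eq:head} is at most
$\sum_{j\le N}\delta_j$.

\subsection{Proof of (\ref{eq:Phi})}
We combine sequential double sampling \cite{Alon21} with the experts of
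\cite{BPS09}. Fix a process, and let $\bar n$ be its expected number of deep nodes.
By separation, each deep child has an affine function $\psi$ with
$|\nabla\psi|_*=1$, which is nonpositive on its set and exceeds $\rho$ at the point
of its parent. For other children put $\psi=0$.

Generate the descent as follows. At each inner node draw two children independently.
Then toss a fair coin to decide which one is followed, and call the other the
\emph{ghost}. Let $X$ be the point at the final node. Every followed child
satisfies $\psi(X)\le0$. Given a parent and its ghost, the mean of $X$ is the point
of the parent. The expected number of deep ghosts is $\bar n$. Writing $Y_\beta$
for the number of ghosts with $\psi(X)\ge2\beta$, we obtain
\begin{equation}\label{eq:ghost}
\rho\bar n\le\E\sum_{\rm ghosts}\psi(X)\le\frac{\rho\bar n}2
+2\int_{\rho/4}^\infty\E Y_\beta\,{\rm d}\beta.
\end{equation}

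Fix $\beta$ and put $d=d(Q,\beta)$. List the functions $\psi$ of the deep children
in the order in which they are drawn. The length $M$ of the list has mean
$2\bar n$. Each tuple $I\in\{0,1,2,\dots\}^d$ defines an expert who labels the list
online. The expert keeps a set $S$, initially $Q$. The default label of $\psi$ is
\emph{high} if $d(S\cap\{\psi\le0\},\beta)<d(S,\beta)$, and \emph{low} otherwise.
If the position of $\psi$ occurs in $I$, the expert uses the opposite label. In
that case it also intersects $S$ with $\{\psi\le0\}$ if the label used is low, and
with $\{\psi\ge2\beta\}$ if it is high. Children that are not deep are labeled low.

Call a label wrong if it is high while $\psi(X)\le0$, or low while
$\psi(X)\ge2\beta$. Reverse exactly the wrong defaults. Then $X$ stays in $S$, and
each reversal lowers $d(S,\beta)$. Indeed, $S\cap\{\psi\le0\}$ and
$S\cap\{\psi\ge2\beta\}$ cannot both have dimension $d(S,\beta)$, because
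$\psi-\beta$ would be the root of a deeper tree. So some expert $I^*$, with entries
at most $M$, gives no wrong label.

Give each expert capital $1$. Whenever exactly one of the two children is labeled
high, the expert bets all its capital, at even odds, that this child becomes the
ghost. The labels are fixed before the coin is tossed, so the final capital $Z_I$
has mean $1$. The expert $I^*$ never loses, and $Z_{I^*}\ge2^{Y_\beta}$. The
weights $\pi(I)=\prod_{l\le d}[(I_l+1)(I_l+2)]^{-1}$ sum to one. Therefore
$\E[\pi(I^*)2^{Y_\beta}]\le\sum_I\pi(I)\E Z_I=1$. Jensen's inequality, used twice,
gives
\[
\E Y_\beta\le\E\log_2\frac1{\pi(I^*)}\le2d\,\E\log_2(M+2)\le2d\log_2(2\bar n+2).
\]
Insert this into \eqref{eq:ghost} and use \eqref{eq:head}:
\[
\frac{2\bar n}{\log_2(2\bar n+2)}\le\frac{32}\varrho\int_{\varrho/8}^\infty
d(Q,\beta)\,{\rm d}\beta\le\frac N{\log_2(N+2)}.
\]
Since $x/\log_2(x+2)$ increases on $[0,\infty)$, we conclude that $2\bar n\le N$.

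\subsection{Proof of part (ii)}
For a nonempty compact convex $K\subset\R^n$, put
\[
p_K(z)=(2\pi\sigma^2)^{-n/2}e^{-\dist(z,K)^2/(2\sigma^2)},\qquad
W(K)=\int_{\R^n}p_K(z)\,{\rm d}z.
\]
This is the rescaled Wills functional. It is monotone, equals $1$ on points, and is
multiplicative on orthogonal products. In particular it does not depend on the
ambient dimension. We use three known facts.
\begin{enumerate}
\item[(F1)] Under a log-concave probability density, a closed halfspace containing
the mean has mass at least $1/e$. In dimension one, such a density is at most the
reciprocal of its standard deviation \cite[Section 5]{LV07}.
\item[(F2)] $W(K)\le\exp(w(K)/\sigma)$ \cite{McM91}.
\item[(F3)] Let $K\subset\R^j$ be a convex body. Then $w(SK)\le\nm Sw(K)$ for
linear $S$, and $\vol(K)^{1/j}\le Cw(K)/j$ (Urysohn). Also, some positive definite
$S$ with $\det S=1$ satisfies $w(SK)\le Cj\ln(2j)\vol(K)^{1/j}$ (reverse Urysohn).
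See \cite[Chapters 1 and 6]{AGM15}.
\end{enumerate}

\emph{Step 1: volume yields trees.} Let $\dim G=j$ and
$\vartheta=\vol_j(P_GQ)^{1/j}$. We claim that
\begin{equation}\label{eq:vol}
\vartheta\le67\,\delta_j.
\end{equation}
Assume $\vartheta>0$. Consider the uniform distribution on a convex subset of
$P_GQ$ of volume at least $(\vartheta/4)^j$. Gaussians maximize entropy for a given
covariance, so some unit direction has standard deviation at least
$\vartheta/(4\sqrt{2\pi e})$. Remove the slab of half-width $\vartheta/67$ around
the median in this direction. By (F1), each remaining side has at least a quarter
of the volume. Starting from $P_GQ$, this can be repeated to depth $j$. The
resulting tree lifts to $Q$, which proves \eqref{eq:vol}.

\emph{Step 2: removing a subspace.} We follow the halving argument of Milman and
Pisier \cite{MP87}. We claim that each nonempty compact convex $K\subset\R^{2j}$
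admits a $j$-dimensional subspace $G$ with
\begin{equation}\label{eq:half}
w(P_{G^\perp}K)\le Cj\ln^2(4j)\,\vol_j(P_GK)^{1/j}.
\end{equation}
By continuity and compactness of the Grassmannian, we may assume
$a=\vol(K)^{1/(2j)}>0$. Take $S$ from (F3), so $w(SK)\le Cj\ln(4j)a$. Let $G$ be
spanned by eigenvectors for the $j$ smallest eigenvalues of $S$, the largest of
which is $\tau$. Then $w(P_{G^\perp}K)\le w(SK)/\tau$. By Urysohn's inequality,
\[
a^2\le\big[\vol_j(P_GSK)\vol_j(P_{G^\perp}SK)\big]^{1/j}
\le\tau\vol_j(P_GK)^{1/j}\cdot C\ln(4j)\,a.
\]
This bounds $a/\tau$ and proves \eqref{eq:half}.

Embed $Q$ in a space of dimension $2^lN$. Apply \eqref{eq:half} and \eqref{eq:vol}
repeatedly, each time to the projection of $Q$ onto the subspace just found. Since
$w$ is subadditive, we reach a subspace $E$ with
\begin{equation}\label{eq:tail}
\dim E=N,\qquad
w(P_{E^\perp}Q)\le CN\sum_{i\ge0}2^i\ln^2(2^{i+2}N)\,\delta_{2^iN}\le N\sigma.
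\end{equation}
The set $P_EQ$ lies in a cube of side $D$. By (F2),
\[
W(Q)\le W(P_EQ)\,W(P_{E^\perp}Q)\le(1+D/\sigma)^Ne^N.
\]

\emph{Step 3: the rule.} Let $v=v(K)$ be the mean of the log-concave density
$p_K/W(K)$. Since $\int\nabla p_K=0$, it is also the mean of the projection of $z$
onto $K$. So $v\in K$. Suppose that $K'\subset K$ and $\dist(v,K')>2\sigma$. Choose
a unit vector $u$ with $\dual{u,x-v}\ge2\sigma$ on $K'$. If $\dual{u,z-v}\le0$ and
$x\in K'$, then $\nm{z-x}^2\ge\nm{z+2\sigma u-x}^2+4\sigma^2$. Thus
$p_{K'}(z)\le e^{-2}p_{K'}(z+2\sigma u)$ on this halfspace. On the other halfspace
use $p_{K'}\le p_K$ and (F1). We get
\[
W(K')\le e^{-2}W(K')+(1-e^{-1})W(K),
\]
so $W(K')\le\frac34W(K)$. Since $1\le W\le W(Q)$, a chain has at most
$4N\ln(e+eD/\sigma)$ steps.

\subsection{Proof of part (iii)}
If $t\le1$, use (i) and $\sum_{j\le N}j^{-t}\le N^{1-t}(1+\ln N)$. If $t>1$, apply
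(ii) with $N'=\lfloor c_tN/\ln N\rfloor$ in place of $N$ and
$\sigma=C_tB(N')^{-t}\ln^2(4N')$. Since $D\le2B$, the number of steps is at most
$N$ when $c_t$ is small enough. If $N'=0$, then $N$ is bounded in terms of $t$, and
$\varrho=D$ suffices. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The classical resisting oracles choose each new direction orthogonal to all
previous queries, which is possible because a ball is rotation invariant. A tree
offers only one direction at each node. Moreover, a product $A^\top\lambda$ commits
the adversary to an exact linear equation for the solution. The next lemma deals
with both difficulties. Put $T=k+1$ and $\kappa=\beta/4$.

\subsection{Orthogonal sections from a tree}
\begin{lem}\label{lem:section}
Under the hypotheses of Theorem~\ref{thm:lower}, there is a procedure with the
following property. In round $j=1,\dots,T$ it receives any $x_j\in\R^n$. It returns
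a number $\bar c_j\ge\kappa$ and a unit vector $u_j$ orthogonal to
$x_1,\dots,x_j,u_1,\dots,u_{j-1}$. After round $T$ there is $x^*\in Q$ with
$\dual{u_j,x^*}=\bar c_j$ for all $j$.
\end{lem}
\begin{proof}
Put $\eta=\beta/(8T)$. We keep an orthonormal system with span $E$ and a set
$\mathcal L$ of surviving leaves. For each vector $e$ of the system, the values of
$\dual{e,\cdot}$ on $\mathcal L$ lie in an interval of length $\eta$. Initially
$E=\{0\}$ and $|\mathcal L|=2^q$. To \emph{absorb} a vector outside $E$, we append
its normalized component orthogonal to $E$, and keep the leaves in a most populated
interval for the new coordinate. This divides $|\mathcal L|$ by at most $2D/\eta$.
Absorbing a vector of $E$ does nothing. Each round absorbs four vectors, so
$\dim E\le4T$.

\emph{Round $j$.} Absorb $x_j$, and suppose that $|\mathcal L|\ge2$. Descend from
the root, always entering a child with the most survivors. The $q$ children not
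entered contain $|\mathcal L|-1$ survivors in total. So at some node $s$ both
children have at least $|\mathcal L|/(2q)$ survivors. For survivors $x^+$ and $x^-$
below these two children,
\[
\dual{\nabla a_s,x^+-x^-}\ge2\beta,\qquad
\nm{P_E(x^+-x^-)}\le\eta\sqrt{4T}\le\beta.
\]
Hence $P_{E^\perp}\nabla a_s\ne0$, and its normalization $u$ satisfies
$\dual{u,x^+-x^-}\ge\beta$ for all such pairs. Therefore
$\dual{u,\cdot}\ge\beta/2$ on the first group, or $\dual{-u,\cdot}\ge\beta/2$ on
the second. Keep only a group for which this holds, let $u_j=\pm u$ accordingly,
and absorb $u_j$. Choose a survivor $y_j$ and a leaf $z_j$ of the other group. Then
\[
c_j:=\dual{u_j,y_j}\ge\beta/2,\qquad\dual{u_j,z_j}\le c_j-\beta.
\]
Absorb $y_j$ and $z_j$. Return $u_j$ and
\[
\bar c_j=\frac{(2T-j+1)c_j-\beta/4}{2T}\ge\kappa.
\]
A round divides $|\mathcal L|$ by at most $2q(16TD/\beta)^4$, which is at most
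$2^{q/T}$ by \eqref{eq:budget}. So at least two leaves survive before each split.

\emph{The point $x^*$.} For points $\tilde z_j$ on the segments $[y_j,z_j]$, put
\[
x^*=\frac12y_T+\frac1{2T}\sum_{j=1}^T\tilde z_j\in Q.
\]
If $j<i$, then $\dual{u_i,\tilde z_j}=0$, because $y_j$ and $z_j$ were absorbed
before round $i$. If $j>i$, both survived round $i$, so
$|\dual{u_i,\tilde z_j}-c_i|\le\eta$. The same bound holds for $y_T$ and every
$i\le T$. Thus
\[
2T\dual{u_i,x^*}=(2T-i)c_i+\dual{u_i,\tilde z_i}+\zeta_i,\qquad
|\zeta_i|\le2T\eta=\beta/4,
\]
where $\zeta_i$ depends only on $\tilde z_{i+1},\dots,\tilde z_T$. On $[y_i,z_i]$
the function $\dual{u_i,\cdot}$ takes every value in $[c_i-\beta,c_i]$. For
$i=T,T-1,\dots,1$ we can therefore choose $\tilde z_i$ with
$\dual{u_i,\tilde z_i}=c_i-\beta/4-\zeta_i$. Then $\dual{u_i,x^*}=\bar c_i$.
\end{proof}

We can now use the chain constructions of \cite{Nem92} and \cite{GN15}. In both,
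the $i$-th query $(x_i,\lambda_i)$ supplies the vector of round $i$, and the output
supplies $x_T=\widehat x$.

\subsection{Proof of part (i)}
Fix a unit vector $e_1\in\R^{2k+1}$. At call $i$, choose a unit vector $e_{i+1}$
orthogonal to $e_1,\dots,e_i$ and $\lambda_1,\dots,\lambda_i$. With $e_{T+1}=0$,
define
\[
b=\frac\kappa2e_1,\qquad
A=\frac12\sum_{j=1}^T\frac\kappa{\bar c_j}(e_j-e_{j+1})u_j^\top.
\]
Then $\nm A\le1$ and $Ax^*=b$. Only the terms $j<i$ contribute to $Ax_i$, and only
the terms $j\le i$ contribute to $A^\top\lambda_i$. So each answer can be given
when it is requested. Since $\widehat x\perp u_T$, the vector $A\widehat x$ is
orthogonal to $e_1+\dots+e_T$. Hence $\nm{A\widehat x-b}\ge\kappa/(2\sqrt T)$.

\subsection{Proof of part (ii)}
For a convex $G$-Lipschitz function $\varphi$, let
$\varphi_r(x)=\min_z\{\varphi(z)+\nm{z-x}^2/(2r)\}$ be its Moreau envelope. It
satisfies $\varphi-G^2r/2\le\varphi_r\le\varphi$. Its gradient is $1/r$-Lipschitz
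and bounded by $G$. The minimizer is within $Gr$ of $x$, so $\varphi_r(x)$ and
$\nabla\varphi_r(x)$ are determined by $\varphi$ on the ball of radius $2Gr$ around
$x$.

Take $\tau=\kappa/(2T)$, $r=\tau/4$ and
\[
\varphi(x)=\max_{j\le T}\{-\dual{u_j,x}-(j-1)\tau\},\qquad
h=\tfrac12r^\nu\varphi_r.
\]
Since $\min\{2,a\}\le2a^\nu$ for $a>0$, we have $M_\nu(h)\le1$. Also
$\nm{\nabla h}\le r^\nu\le D^\nu$. Within distance $\tau/2$ of $x_i$, no piece
$j>i$ exceeds piece $i$. So the first $i$ pieces determine the $i$-th answer.
Finally, $\varphi_r(\widehat x)\ge-k\tau-r/2\ge-\kappa/2$ and
$\varphi_r(x^*)\le-\kappa$. Therefore
\[
h(\widehat x)-h(x^*)\ge\frac{\kappa r^\nu}4
=\frac\beta{16}\Big(\frac\beta{32T}\Big)^\nu\ge\frac{\beta^{1+\nu}}{512\,T^\nu}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Examples}\label{sec:ex}
Each family below ranges over all dimensions and is scaled to have diameter at most
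one. The last two columns are the optimal deterministic exponents given by
Theorem~\ref{thm:main}.
\begin{center}
\begin{tabular}{lccc}
\toprule
Family&$\gamma$&Feasibility&Objective\\
\midrule
$\ell_p$ balls, $1\le p\le2$&$1/p$&$1/p+1/2$&$(1+\nu)/p+\nu$\\
Simplices&$1$&$3/2$&$1+2\nu$\\
Spectrahedra&$1/2$&$1$&$(1+3\nu)/2$\\
Bounded monotone vectors&$3/2$&$2$&$(3+5\nu)/2$\\
Tree flow polytopes&$1/2$&$1$&$(1+3\nu)/2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Balls, simplices and spectrahedra}
If an orthogonal projection of $Q$ contains a $j$-dimensional cube of side
$2\beta$, then $\delta_j(Q)\ge\beta$. This gives $\gamma\le1/p$ for $\ell_p$ balls
and $\gamma\le1$ for simplices. For the spectrahedron
$\{X\succeq0:\operatorname{tr}X=1\}$, the off-diagonal entries of the first row
fill a ball of radius $1/2$. So $\gamma=1/2$.

Conversely, take a $\beta$-tree of depth $q$ in the unit $\ell_p$ ball. A leaf has
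at most $\beta^{-p}$ coordinates larger than $\beta$ in modulus, and the rest has
squared norm at most $\beta^{2-p}$. Along its path, disclose each large coordinate
to accuracy $\beta^3/4$ at the first node whose slope has modulus at least
$\beta^3/4$ in that position. A slope has at most $16\beta^{-6}$ such positions.
Given the list of disclosures, the contribution of the large coordinates at each
node is known to within $\beta/4$. So the rest realizes the string with margin
$\beta/2$ for known shifts of the $a_s$. Counting lists and using
Lemma~\ref{lem:count} gives $2^q\le(2q/\beta)^{C\beta^{-p}}$. Hence $\gamma=1/p$,
and $\gamma=1$ for simplices. The objective exponents agree with
\cite{Log26,MBGM26}.

\subsection{Sets of small metric entropy}
Let $e_j(Q)$ be the least radius of $2^j$ Euclidean balls that cover $Q$. Define
$\alpha(\mathcal Q)$ as we defined $\gamma(\mathcal Q)$, with $e_j$ in place of
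$\delta_j$ and with $\sup\emptyset=0$.
\begin{prop}
For every family, $\gamma(\mathcal Q)\ge\alpha(\mathcal Q)+1/2$. Equality holds if
$\gamma(\mathcal Q)>1$, and hence if $\alpha(\mathcal Q)>1/2$.
\end{prop}
\begin{proof}
For a $\beta$-tree of depth $2j$, Lemma~\ref{lem:count} gives
$2^{2j}\le2^j(2j+1)^{e_j^2/\beta^2}$. So
$\delta_{2j}\le e_j\sqrt{\log_2(2j+1)/j}$. Now let $1<t<\gamma(\mathcal Q)$. By
\eqref{eq:tail}, some $N$-dimensional $E$ has
$w(P_{E^\perp}Q)=\mathcal O(N^{1-t})$. Sudakov's inequality
$e_N(K)\le Cw(K)/\sqrt N$ \cite{AGM15} covers $P_{E^\perp}Q$ by $2^N$ balls of
radius $\mathcal O(N^{1/2-t})$. Also, $(3N^t)^N$ balls of radius $N^{-t}$ cover
$P_EQ$. Hence $\alpha(\mathcal Q)\ge t-1/2$.
\end{proof}
The sets $\{0\le x_1\le\dots\le x_n\le n^{-1/2}\}$ embed isometrically in the class
of monotone functions from $[0,1]$ to $[0,1]$ with the $L^2$ norm. So $\alpha\ge1$
by \cite[Theorem 2.7.5]{VW96}. Varying the $j$ steps of a staircase independently
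gives a cube of side $j^{-3/2}$ when $j$ divides $n$. Thus $\gamma=3/2$.

\subsection{Tree flow polytopes}\label{sec:flow}
Name the edges of the binary tree by nonempty sign strings. The functions
$a_s(x)=(x_{s+}-x_{s-})/\sqrt2$ form a $2^{-1/2}$-tree of depth $L$ in $F_L$. So
the sets $Q=F_L/\sqrt{2L}$ have $\gamma=1/2$, like balls.

This cannot be seen from low-dimensional projections. Let $P$ be an orthogonal
projector of rank $j$. Give each edge the weight $\nm{Pe}^2$, where $e$ is its
coordinate vector. The total weight is $j$. Select paths as long as some path has
uncovered weight at least $1/j$. At most $j^2$ paths are selected. Every path
consists of a possibly empty prefix of a selected path and a remainder whose
projection has norm at most $\sqrt{L/j}$. Round the prefix lengths down to
multiples of $\lceil L/j\rceil$. Then $PQ$ is within $\sqrt{2/j}$ of the convex
hull of at most $2j^3$ points of the unit ball, so $w(PQ)\le C\sqrt{\ln(2j)}$. A
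$j$-dimensional cube in $PQ$ therefore has side at most $C\sqrt{\ln(2j)}/j$. Lower
bounds based on such cubes would give only $\gamma\le1$, so the sequential
definition is needed.

\appendix
\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}
Part (i) follows from Theorem~\ref{thm:lower}(i) and the tree of
Section~\ref{sec:flow}, since $8\sqrt2<12$.

For part (ii), one random sketch of $A$ is used to minimize the residual over a
large neighborhood of each center. Each true product then gives a small residual or
a much deeper cut. Let $s$ be an integer with $2\le s\le L$, and write $r(x)=Ax-b$.
Let $|\cdot|$ be the norm with unit ball
\[
U=s^6B_1+s^{-1}B_2,
\]
where $B_p$ is the unit $\ell_p$ ball. Then $|u|_*\le1$ implies
$\nm u_\infty\le s^{-6}$ and $\nm u\le s$.

\subsection{Two geometric estimates}
\begin{lem}\label{lem:coarse}
In the norm $|\cdot|$, the set $F_L$ has an $(N,1)$-rule with
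$N=\lceil CLs^{-2}\ln^3L\rceil$.
\end{lem}
\begin{proof}
Take a $\beta$-tree of depth $q$ in this norm, with $\beta\ge1/8$, and a leaf $x$.
In the integer vector $\lfloor s^4x\rfloor$, the outflow of each vertex is at most
its inflow, and that of the root is at most $s^4$. So it is a sum of $s^4$
indicators of possibly empty paths from the root. Thus $x$ is the average of these
indicators plus a remainder $z$ with $\nm z^2\le s^{-4}\nm x_1=Ls^{-4}$.

Follow the string of $x$, keeping a disclosed prefix of each path. Suppose that, at
a node with slope $u$, the sum of $u$ over the undisclosed part of a path exceeds
$\beta/2$ in modulus. Then more than $\beta s^6/4$ edges of that part have
$|u_e|\ge\beta/(4L)$. Disclose the path down to the deepest such edge. The
remaining sum is then at most $\beta/4$ in modulus. In total there are at most
$4L/(\beta s^2)$ disclosures. Each is specified by one of $q$ depths, one of $s^4$
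paths, and one of at most $(32Ls)^2$ large entries of $u$.

Given the list of disclosures, $z$ realizes the string with Euclidean margin
$\beta/(2s)$ for known shifts of the functions divided by $s$. By
Lemma~\ref{lem:count}, each list accounts for at most $(q+1)^{4L/(\beta s)^2}$
strings. Hence $q\le CL\ln(qL)/(\beta s^2)$. This first gives $q\le CL^2$ and then
$q\le CL\ln L/(\beta s^2)$. The diameter of $F_L$ in this norm is at most $2L$, so
$\int_{1/8}^\infty d(F_L,\beta)\,{\rm d}\beta\le CLs^{-2}\ln^2L$. Now apply
Lemma~\ref{lem:rule}(i) with $\varrho=1$.
\end{proof}

\begin{lem}\label{lem:net}
For $v\in F_L$, every nonempty subset of $F_L\cap(v+U)$ contains a Euclidean
$6/s$-net $\mathcal N$ with $\ln|\mathcal N|\le s^C\ln L$.
\end{lem}
\begin{proof}
Let $x\in F_L$, $\Delta=x-v\in U$, $\tau=s^{-8}$ and
$I=\{e:|\Delta_e|>\tau\}$. Clipping coordinates to $[-\tau,\tau]$ is
nonexpansive, so the part of $\Delta$ outside $I$ has norm at most
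$\sqrt{\tau s^6}+1/s=2/s$. If $j$ coordinates satisfy $|\Delta_e|>\tau/2$, then
$j\tau/2\le s^6+\sqrt j/s$. Hence $j\le j_0:=16s^{14}$.

Call an edge heavy if $v_e\ge\tau/2$. There are at most $2L/\tau$ heavy edges. If
$e\in I$ is not heavy, then $x>\tau$ on $e$ and on all its ancestors, so
$\Delta>\tau/2$ on those that are not heavy. Thus $e$ lies at most $j_0$ levels
below a heavy edge or the root. So $I$ consists of at most $j_0$ edges from a set
of at most $(2L/\tau+1)2^{j_0+1}$ edges that depends only on $v$. Choose $I$ and
round $\Delta_I\in[-1,1]^I$ to Euclidean accuracy $1/s$. This covers
$F_L\cap(v+U)$ by $\exp(s^C\ln L)$ balls of radius $3/s$. Pick one point of the
subset in each ball that meets it.
\end{proof}

\subsection{Proof of part (ii)}
Put $R=2s^6$, $\zeta=(2Rs^2)^{-2}$ and $M=8R^2/\zeta$. Note that $U\subset RB_2$.
Let $N$ be as in Lemma~\ref{lem:coarse}, and put $N'=\lceil96^2L/s^2\rceil$ and
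$T=2(N+N')$. First draw independent standard normal vectors
$\xi_1,\dots,\xi_S\in\R^m$ and query each $A^\top\xi_i$. We can then evaluate
\[
\phi(\xi_i,x)=1-\cos\frac{\dual{\xi_i,r(x)}}{2R}\in[0,2]
\]
without further calls. For fixed $x$ its mean is
$\bar\phi(x)=1-\exp(-\nm{r(x)}^2/(8R^2))$. The number $S$ and a parameter $a>0$ are
chosen below. Starting from $K=F_L$, repeat the following for $t=1,\dots,T$.
\begin{enumerate}
\item Compute $r(v)$ at $v=v(K)$. If $\nm{r(v)}>R$, let $\Theta=\{v\}$. Otherwise
take the net $\mathcal N$ of $K\cap(v+U)$ from Lemma~\ref{lem:net}, and let
$\Theta$ consist of all averages of $M$ points of $\mathcal N$, with repetition.
\item Draw $x_t\in\Theta$ with probability proportional to
$\exp(-a\sum_i\phi(\xi_i,x_t))$.
\item Compute $r(x_t)$ and $A^\top r(x_t)$. Replace $K$ by
$K\cap\{x:\dual{r(x_t),r(x)}=0\}$.
\end{enumerate}
This takes at most $S+3T$ calls, and $K$ always contains a solution. Since
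$x_t\in K$ when it is drawn, the residuals $r(x_t)$ are pairwise orthogonal. If
$N'$ of them have norm at most $8/s$, we return the average of the corresponding
points. Its residual is at most $8/(s\sqrt{N'})\le1/(12\sqrt L)$.

\emph{Good iterations.} If $\nm{r(v)}>R$, the new set misses $v+U$, and we call the
iteration good. Otherwise $\nm r\le2R$ on $v+U$. Let $r^*$ be the point of least
norm in $r(\conv\mathcal N)$, and call the iteration good if
$\nm{r(x_t)}^2\le\nm{r^*}^2+\zeta$. In that case $\nm{r(x_t)-r^*}\le\sqrt\zeta$. So
for $z\in\mathcal N$,
\[
\dual{r(x_t),r(z)}\ge\nm{r^*}^2-2R\sqrt\zeta\ge\nm{r(x_t)}^2-2s^{-2}.
\]
For arbitrary $z\in K\cap(v+U)$ we lose at most a further $6\nm{r(x_t)}/s$. The
result is positive if $\nm{r(x_t)}>8/s$, and then the new set again misses $v+U$.
By Lemma~\ref{lem:coarse}, at most $N$ good iterations have $\nm{r(x_t)}>8/s$.
Hence the method succeeds if half of the iterations are good.

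\emph{Reusing the sketch.} Step 2 is the exponential mechanism \cite{MT07}. We use
the stability argument of adaptive data analysis \cite{Bas16}, which was applied to
random sketches in \cite{Has20}. Changing one $\xi_i$ changes each log-probability
in step 2 by at most $4a$. By Hoeffding's lemma, the relative entropy between the
two laws of that step is at most $8a^2$. By the chain rule and Pinsker's
inequality, the two laws of $(x_1,\dots,x_T)$ are within $2a\sqrt T$ in total
variation. Replace $\xi_i$ by an independent copy. It follows that every point $z$
determined by $(x_1,\dots,x_T)$ and the instance satisfies
\[
|\E\phi(\xi_i,z)-\E\bar\phi(z)|\le4a\sqrt T.
\]
Apply this to $x_t$ and to a minimizer $x_t^\circ$ of $\nm r$ on the $t$-th set
$\Theta$. Under the distribution of step 2, the mean of $a\sum_i\phi(\xi_i,\cdot)$
exceeds its minimum by at most $\ln|\Theta|\le s^C\ln L$. Therefore
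\[
\E[\bar\phi(x_t)-\bar\phi(x_t^\circ)]\le8a\sqrt T+\frac{s^C\ln L}{aS}.
\]
Choose $a$ so that the first term equals $\zeta/(512R^2)$. Then some
$S\le s^{C}\sqrt T\ln L$ makes the second term no larger. As a function of
$\nm r^2\in[0,4R^2]$, the mean $\bar\phi$ has derivative at least $1/(16R^2)$. By
Markov's inequality, $\nm{r(x_t)}^2>\nm{r(x_t^\circ)}^2+\zeta/2$ has probability at
most $1/8$.

When $\nm{r(v)}\le R$, averaging $M$ independent points of $\mathcal N$ with mean
residual $r^*$ shows that
$\nm{r(x_t^\circ)}^2\le\nm{r^*}^2+4R^2/M=\nm{r^*}^2+\zeta/2$. So each iteration is
good with probability at least $7/8$. By Markov's inequality again, at least half
are good with probability at least $3/4$. The number of calls is
\[
S+3T=\mathcal O\big((Ls^{-2}+s^C\sqrt L)\ln^3L\big).
\]
Taking $s$ to be a sufficiently small power of $L$ proves (ii).

\subsection{Proof of part (iii)}
Put $l=\lceil8\log_2L\rceil$, $T=\lfloor L/l\rfloor$, $\tau=1/(4T)$ and
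$\mu=\tau/16$. Draw a uniform root-to-leaf path, and let $\pi_j$ be its edge at
depth $jl$. Define
\[
\varphi(x)=\max\Big\{2\nm x-3\sqrt L,\ \max_{j\le T}(-x_{\pi_j}-j\tau)\Big\},
\qquad h=\mu\varphi_\mu,
\]
where $\varphi_\mu$ is the Moreau envelope. Then $M_1(h)\le1$.

Fix the random seed of a method with budget $T-1$, and regard its output as query
$T$. Consider the auxiliary run in which answer $i$ is computed without the pieces
$j>i$. Its $i$-th query $x$ depends only on $\pi_1,\dots,\pi_{i-1}$. The answer
agrees with the true one if the omitted pieces do not affect $\varphi$ within
distance $\tau/4$ of $x$. This is so if $\nm x\ge4\sqrt L$, or if
$|x_{\pi_j}|\le\tau/4$ for all $j\ge i$.

A vector of norm below $4\sqrt L$ has at most $CL^3$ coordinates larger than
$\tau/4$ in modulus. Each $\pi_j$ with $j\ge i$ is conditionally uniform on at
least $L^8$ edges. By a union bound, with probability $1-\mathcal O(L^{-3})$ one of
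the two conditions holds at every query. Then the runs coincide and
$\varphi_\mu(\widehat x)\ge-T\tau-\tau/4-2\mu\ge-1/2$. At the indicator of the
path, $\varphi_\mu\le-1$. So the error is at least $\mu/2=1/(128T)$, which exceeds
$1/L$ for large $L$. Averaging over the seed gives a fixed path on which the method
fails with probability greater than $1/2$. \qed

\begin{thebibliography}{99}\small
\bibitem{Alon21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and
E.~Yogev. Adversarial laws of large numbers and optimal regret in online
classification. In \emph{STOC}, 2021.
\bibitem{AGM15} S.~Artstein-Avidan, A.~Giannopoulos, and V.~Milman.
\emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{Bas16} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and
J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
\bibitem{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online
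learning. In \emph{COLT}, 2009.
\bibitem{BGMM26} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina. The
first-order oracle complexity of Lipschitz convex optimization in nondual settings.
\emph{arXiv:2609.20687}, 2026.
\bibitem{CLO14} Y.~Chen, G.~Lan, and Y.~Ouyang. Optimal primal-dual methods for a
class of saddle point problems. \emph{SIAM J. Optim.}, 24(4):1779--1814, 2014.
\bibitem{Guz15} C.~Guzm\'an. Open problem: the oracle complexity of smooth convex
optimization in nonstandard settings. In \emph{COLT}, 2015.
\bibitem{GN15} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for
large-scale smooth convex optimization. \emph{J. Complexity}, 31(1):1--14, 2015.
\bibitem{Has20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer.
Adversarially robust streaming algorithms via differential privacy. In
\emph{NeurIPS}, 2020.
\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games
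with near-optimal matvec complexity. \emph{arXiv:2601.02347}, 2026.
\bibitem{KS25} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based
matrix games. \emph{arXiv:2412.06990}.
\bibitem{Lan15} G.~Lan. Bundle-level type methods uniformly optimal for smooth and
nonsmooth convex optimization. \emph{Math. Program.}, 149:1--45, 2015.
\bibitem{LNN95} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of
bundle methods. \emph{Math. Program.}, 69:111--147, 1995.
\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound.
\emph{Mach. Learn.}, 2:285--318, 1988.
\bibitem{Log26} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa,
O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched
geometry. \emph{arXiv:2609.32910}, 2026.
\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures Algorithms}, 30(3):307--358, 2007.
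\bibitem{Luo22} H.~Luo. A universal accelerated primal-dual method for convex
optimization problems. \emph{arXiv:2211.04245}, 2022.
\bibitem{MBGM26} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina.
Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order
oracle optimization. \emph{arXiv:2609.21880}, 2026.
\bibitem{McM91} P.~McMullen. Inequalities between intrinsic volumes. \emph{Monatsh.
Math.}, 111:47--53, 1991.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.
\bibitem{MP87} V.~Milman and G.~Pisier. Gaussian processes and mixed volumes.
\emph{Ann. Probab.}, 15(1):292--304, 1987.
\bibitem{Nem92} A.~Nemirovsky. Information-based complexity of linear operator
equations. \emph{J. Complexity}, 8(2):153--175, 1992.
\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103(1):127--152, 2005.
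\bibitem{Nes15} Y.~Nesterov. Universal gradient methods for convex optimization
problems. \emph{Math. Program.}, 152:381--404, 2015.
\bibitem{OX21} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods
for convex-concave bilinear saddle-point problems. \emph{Math. Program.},
185:1--35, 2021.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via
sequential complexities. \emph{J. Mach. Learn. Res.}, 16:155--186, 2015.
\bibitem{VW96} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{YTC15} A.~Yurtsever, Q.~Tran-Dinh, and V.~Cevher. A universal primal-dual
convex optimization framework. \emph{arXiv:1502.03123}, 2015.
\end{thebibliography}
\end{document}
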